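\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\title{Exactly Convergent Actor-Critic Algorithms for the Stochastic Shortest Path Problem without Projection or Timescale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the tabular Actor-Critic and Critic-Actor recursions of Guin and Bhatnagar for the Stochastic Shortest Path (SSP) problem. They were known to reach an $\epsilon$-neighborhood of the optimum when every policy is proper, the actor is projected onto a box, and the step-sizes lie on separate timescales. We remove the projection and show that the critic and the value of the policy converge almost surely to the optimal value function itself. We also find the exact exponential rate for the policy. When every policy is proper, no relation between the two step-sizes is needed. We further prove stability and convergence in the presence of improper policies, for regularly sampled updates with a monotone step-size ratio. Finally, for a family of step-sizes, we show that the online on-policy algorithm meets our sampling conditions by itself, so it needs no forced exploration.
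\end{abstract}

\section{Introduction}
Reinforcement Learning (RL) algorithms learn to control a Markov Decision Process (MDP) from sampled transitions. In the Stochastic Shortest Path (SSP) problem, undiscounted costs accumulate until a terminal state is reached \cite{BT91,NDP}. Discounted and finite horizon problems are special cases. An actor-critic algorithm keeps a value estimate, the critic, and a parameterized policy, the actor, and adjusts both with temporal differences.

Guin and Bhatnagar \cite{GB} proposed two such algorithms for the tabular SSP problem. In Actor-Critic (AC) the critic is the faster recursion, and in Critic-Actor (CA) the actor is. Their Theorem~1 states that both converge to an $\epsilon$-optimal set if the actor is projected onto a large enough box. We analyze the same recursions without the projection. We obtain $\epsilon=0$, for a larger class of problems and step-sizes.

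\subsection{Related Work}
We follow \cite{GB} in naming the two usual hypotheses. A policy is proper if it reaches the terminal state almost surely from every state.
\begin{itemize}
\item Basic Assumption: there are no improper policies.
\item Standard Assumption \cite{BT91}: some policy is proper, and each improper policy has infinite cost from some state.
\end{itemize}
Q-Learning converges under the Standard Assumption if its iterates are bounded \cite{T94}, and boundedness was proved in \cite{YB}. For AC and CA, \cite{GB} treats the Basic Assumption. It suggests, without a proof, that the Standard Assumption could be handled by projecting the critic too. Natural policy gradient is analyzed under the Basic Assumption in \cite{NC}, and policy gradient for total reward problems with finite policy values in \cite{LR}.

The recursions of \cite{GB} come from the discounted algorithms of \cite{KB,BBG}. Singh, Borkar and Moulines \cite{SBM} recently obtained rates for an online discounted version. They keep the projection and the two timescales, and their benchmark is the best policy inside the box.

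Other single-loop methods reach the true optimum of a discounted problem, with finite-sample bounds. Hamza and Chen \cite{HC} use an off-policy action-value critic and a step-size ratio below a problem-dependent threshold. Kumar et al.\ \cite{Ku} use momentum, a buffer and an exploration assumption. Policy mirror descent with a one-step critic is treated in \cite{LLW,LCLW}, with exact updates, a generative model or batches of exploratory data. Convergence without forced exploration is shown in \cite{HJT,LL} for methods with an inner evaluation loop. Our guarantees are asymptotic and do not replace these bounds. Table~\ref{tab} compares the settings.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{2.1cm}|p{2cm}|p{3.5cm}|p{3.2cm}|p{2.4cm}|}
\hline
Work & Problem & Step-size ratio & Sampling & Limit\\ \hline
\cite{KB,BBG} & Discounted & tends to $0$ or $\infty$ & balanced & $\epsilon$-optimal\\ \hline
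\cite{SBM} & Discounted & tends to $0$ & on-policy & best in a box\\ \hline
\cite{HC} & Discounted & small constant & off-policy & optimal\\ \hline
\cite{GB} & Basic & tends to $0$ or $\infty$ & balanced & $\epsilon$-optimal\\ \hline
Theorem~\ref{main} & Basic & arbitrary & balanced & optimal\\ \hline
Theorem~\ref{main} & Standard & monotone & balanced in blocks & optimal\\ \hline
Theorem~\ref{online} & Standard & AC, CA or constant & on-policy & optimal\\ \hline
\end{tabular}
\caption{Guarantees for single-loop tabular actor-critic algorithms}\label{tab}
\end{table}

Several of our steps adapt known ideas. Showing first that the Bellman residual becomes one-signed is the strategy of Tsitsiklis \cite{T02} for optimistic policy iteration. A related argument gives single-timescale convergence of fictitious play in discounted identical-interest games \cite{BL}. Schemes of this type can fail under uneven updating \cite{WB,Ch}, and we keep a balance condition in the style of Borkar \cite{B98}. Comparing the iterates with an auxiliary sequence driven by the same samples is in the spirit of \cite{YB}. The weighted log-probability potential in Lemma~\ref{recur} is standard for natural policy gradient \cite{AKLM}, and such potentials are combined with a one-step critic in \cite{LLW}. With exact policy evaluation, the action gap is known to govern the rate of natural policy gradient \cite{KJVM,phi}.

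\subsection{Contributions}
\begin{enumerate}
\item Under the hypotheses of \cite[Theorem~1]{GB} with the timescale condition deleted, we show that the unprojected recursions converge almost surely to the exact optimum. The step-size ratio may tend to $0$ or $\infty$, stay constant, or oscillate.
\item We prove stability and convergence under the Standard Assumption, for costs of either sign and with neither recursion projected. This uses a stronger regularity condition, which i.i.d., cyclic and Markov sampling satisfy for the example step-sizes of \cite{GB}.
\item We find the exact exponential rate at which each suboptimal action is discarded and at which the policy becomes optimal.
\item For the online on-policy algorithm with suitable step-sizes, we derive the sampling conditions instead of assuming them.
\end{enumerate}

\section{Preliminaries}
The MDP has finite state and action sets $S$ and $A$, transition probabilities $p(i,u,j)$, and costs $g(i,u,j)$ with $G:=\max|g|$. The terminal state $i_0$ is absorbing and cost-free. Let $S^-=S\setminus\{i_0\}$ and $d=|S^-|$. Vectors are indexed by $S^-$ and are given the value $0$ at $i_0$. Inequalities are componentwise, and $\|\cdot\|$ is the maximum norm or the induced matrix norm. Put
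\[
Q_{iu}(V)=\sum_{j\in S}p(i,u,j)\big(g(i,u,j)+V(j)\big),\qquad k_{iu}(V)=Q_{iu}(V)-V(i).
\]
For a stationary randomized policy $\pi$ and $i,j\in S^-$, let
\[
k_\pi(V)(i)=\sum_u\pi(i,u)k_{iu}(V),\qquad P_\pi(i,j)=\sum_u\pi(i,u)p(i,u,j).
\]
The policy is proper if $P_\pi^n\to0$. In that case $(I-P_\pi)^{-1}=\sum_nP_\pi^n$, and the expected total cost $V^\pi$ solves $k_\pi(V^\pi)=0$. Hence, for every $V$,
\begin{equation}\label{pd}
V^\pi-V=(I-P_\pi)^{-1}k_\pi(V).
\end{equation}

\begin{assumption}[Standard Assumption]\label{std}
Some deterministic stationary policy is proper. Under each improper one, the expected cost of the first $n$ stages tends to $+\infty$ from at least one state.
\end{assumption}

By \cite[Proposition~2]{BT91}, the optimal cost $V^*$ is then the unique solution of $\min_uk_{iu}(V)=0$, $i\in S^-$. Every policy of full support is proper. If a deterministic policy $\mu$ satisfies $k_\mu(V)=0$, its $n$-stage cost $V-P_\mu^nV$ is bounded, so $\mu$ is proper and $V=V^\mu$. Therefore the function
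\[
\psi(V)=\sum_{i\in S^-}\min_uk_{iu}(V)^2
\]
has a finite zero set, which we call $\mathcal E$.

Let $A^*(i)=\{u:k_{iu}(V^*)=0\}$ be the set of optimal actions. Let $\Delta$ be the smallest positive value of $k_{iu}(V^*)$, with $\Delta=1$ if there is none. As just seen, every deterministic policy that uses only optimal actions is proper. The largest expected termination time $\xi\geq1$ among these policies satisfies (see the proof of \cite[Proposition~2.2]{NDP})
\begin{equation}\label{xi}
\sum_{j\in S^-}p(i,u,j)\xi(j)\leq\xi(i)-1,\qquad u\in A^*(i).
\end{equation}
Set $\epsilon_0=\Delta/\|\xi\|$ and $h_\epsilon=V^*-\epsilon\xi$.

\begin{lemma}\label{sub}
If $0<\epsilon\leq\epsilon_0$, then $k_{iu}(h_\epsilon)\geq\epsilon$ for all $i,u$. If $\pi$ is proper and $k_\pi(V)\leq\epsilon_0/2$, then $\|(I-P_\pi)^{-1}\|\leq2\|V-h_{\epsilon_0}\|/\epsilon_0$.
\end{lemma}
\begin{proof}
We have $k_{iu}(h_\epsilon)=k_{iu}(V^*)+\epsilon\big(\xi(i)-\sum_jp(i,u,j)\xi(j)\big)$. This is at least $\epsilon$ for optimal $u$ by \eqref{xi}, and at least $\Delta+\epsilon-\epsilon\|\xi\|\geq\epsilon$ otherwise. For the second claim, multiply
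$(I-P_\pi)(V-h_{\epsilon_0})=k_\pi(h_{\epsilon_0})-k_\pi(V)\geq(\epsilon_0/2)\one$
by the nonnegative matrix $(I-P_\pi)^{-1}$.
\end{proof}

We use three standard facts. For the first two see \cite[Sections 12.13--12.15]{Wi}.
\begin{itemize}
\item[(F1)] Let $X_{n+1}$ be square integrable martingale differences with predictable bounds $|X_{n+1}|\leq c_n$. Almost surely $\sum_{l<n}X_{l+1}=O(1+\sum_{l<n}c_l^2)$, and the series converges if $\sum c_l^2<\infty$.
\item[(F2)] For an adapted sequence of events, the number that have occurred and the sum of their one-step conditional probabilities are almost surely either both bounded or asymptotically equivalent.
\item[(F3)] Let $x_{n+1}=(1-\alpha_n)x_n+\alpha_n(z_n+z_n')$, where $0\leq\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum\alpha_nz_n'$ converges. Then $\liminf x_n\geq\liminf z_n$. (Adding $\sum_{l\geq n}\alpha_lz_l'$ to $x_n$ reduces this to the case $z_n'=0$.)
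\end{itemize}

\section{Actor-Critic and Critic-Actor Algorithms without Projection}
The algorithm starts from arbitrary fixed $V_0$ and $\theta_0$, and uses the soft-max policy $\pi_n(i,u)\propto\exp\theta_n(i,u)$. At step $n$ the critic is updated at a state $Y_n\in S^-$, and the actor at a pair $Z_n\in S^-\times A$.

Let $\mathcal F_n\subset\mathcal G_n\subset\mathcal F_{n+1}$ be sigma fields. Here $\mathcal F_n$ contains $Y_n$ and the history before step $n$, and $\mathcal G_n$ also contains $Z_n$. Given $\mathcal F_n$, an action $\chi_n$ is drawn from $\pi_n(Y_n,\cdot)$ and then a state $\eta^1_n$ from $p(Y_n,\chi_n,\cdot)$. Given $\mathcal G_n$, a state $\eta^2_n$ has law $p(Z_n,\cdot)$. The two samples need not be independent.

Let $\nu_1(i,n)$ and $\nu_2(i,u,n)$ count the steps $l<n$ with $Y_l=i$ and with $Z_l=(i,u)$, respectively. Define
\[
\alpha_n(i)=a(\nu_1(i,n))I\{Y_n=i\},\qquad\beta_n(i,u)=b(\nu_2(i,u,n))I\{Z_n=(i,u)\}.
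\]
The updates are
\begin{align}
V_{n+1}(i)&=V_n(i)+\alpha_n(i)\big[g(i,\chi_n,\eta^1_n)+V_n(\eta^1_n)-V_n(i)\big],\label{critic}\\
\theta_{n+1}(i,u)&=\theta_n(i,u)-\beta_n(i,u)\big[g(i,u,\eta^2_n)+V_n(\eta^2_n)-V_n(i)\big].\label{actor}
\end{align}

\begin{remark}
Algorithm~1 of \cite{GB} is \eqref{critic}--\eqref{actor} with the actor projected onto $[-\theta^0,\theta^0]$. That projection forces $\pi_n(i,u)\geq e^{-2\theta^0}/|A|$. If some action is suboptimal, \eqref{pd} then gives $\|V^{\pi_n}-V^*\|\geq\Delta e^{-2\theta^0}/|A|$. So no fixed box allows exact convergence.
\end{remark}

\begin{assumption}[Step-Sizes]\label{steps}
The sequences $a(n),b(n)$ are positive, $\sum a(n)=\sum b(n)=\infty$, and $\sum(a(n)^2+b(n)^2)<\infty$.
\end{assumption}

Write $D_a(n)=\sum_{l\leq n}a(l)$ and $D_b(n)=\sum_{l\leq n}b(l)$. We measure critic time and actor time by
\[
t_n=\frac1d\sum_{l<n}\alpha_l(Y_l),\qquad s_n=\frac1{d|A|}\sum_{l<n}\beta_l(Z_l).
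\]
Both tend to infinity, with square summable increments.

\begin{assumption}[Balance]\label{bal}
Almost surely there is a sequence $\varepsilon_n\downarrow0$ such that, for all $m\geq n$ and all $i,u$,
\begin{align*}
\Big|\sum_{l=n}^{m-1}\alpha_l(i)-(t_m-t_n)\Big|&\leq\varepsilon_n(1+t_m-t_n),\\
\Big|\sum_{l=n}^{m-1}\beta_l(i,u)-(s_m-s_n)\Big|&\leq\varepsilon_n(1+s_m-s_n).
\end{align*}
\end{assumption}

This condition never compares the actor with the critic. The next one is used only to prove stability when improper policies exist.

\begin{assumption}[Blocks]\label{blk}
There are deterministic integers $n_0<n_1<\cdots$ and deterministic numbers $\hat a_j,\hat b_j>0$ such that:
\begin{itemize}
\item[(i)] almost surely, for all $i,u$, the sums of $\alpha_l(i)$ and of $\beta_l(i,u)$ over $n_j\leq l<n_{j+1}$ are $(1+o(1))\hat a_j$ and $(1+o(1))\hat b_j$;
\item[(ii)] $\hat a_j\to0$ and $\hat b_j\sum_{r\leq j}\hat a_r\to0$;
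\item[(iii)] $\rho_j:=\hat b_j/\hat a_j$ is nonincreasing or nondecreasing.
\end{itemize}
\end{assumption}

Assumption~\ref{blk} implies Assumption~\ref{bal}, because incomplete blocks contribute $o(1)$. Our main example is
\begin{equation}\label{logsteps}
a(n)\sim\frac{a_0}{n\log^{\gamma_1}n},\qquad b(n)\sim\frac{b_0}{n\log^{\gamma_2}n},\qquad a_0,b_0>0,\quad\gamma_1,\gamma_2\leq1.
\end{equation}
This family contains the step-sizes in \cite[Remark~1]{GB}. Part (a) below is essentially due to Borkar \cite{B98}.

\begin{lemma}\label{examples}
Let Assumption~\ref{steps} hold.
\begin{itemize}
\item[(a)] Conditions (iii), (iv) and (vi) of \cite[Assumption~3]{GB} imply Assumption~\ref{bal}.
\item[(b)] Let $\{Y_n\}$ and $\{Z_n\}$ be irreducible Markov chains. Then Assumption~\ref{blk} holds for \eqref{logsteps}. If both stationary laws are uniform, it also holds for $a(n)\sim a_0n^{-\gamma_1}$ and $b(n)\sim b_0n^{-\gamma_2}$ with any $\gamma_1,\gamma_2\in(1/2,1]$.
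\end{itemize}
\end{lemma}
\begin{proof}
(a) We treat the critic, as the actor is identical. Conditions (vi) and (iii) give $\liminf\nu_1(i,n)/n>0$ and $D_a(\lfloor yn\rfloor)\sim D_a(n)$ for $0<y<1$. Hence $\sum_{l<n}\alpha_l(i)\sim D_a(n)$ for every $i$.

For $x>0$ let $N(n)$ be the first $m>n$ with $\sum_{l=n+1}^m\alpha_l(Y_l)\geq x$. Condition (iv) says that the pairwise ratios of the numbers
\[
\sum_{r=\nu_1(i,n)}^{\nu_1(i,N(n))}a(r)=\sum_{l=n}^{N(n)-1}\alpha_l(i)+o(1),\qquad i\in S^-,
\]
converge almost surely. Their sum tends to $x$, so each has a limit $c_i$. Along $m_{j+1}=N(m_j)$ we get $\sum_{l<m_j}\alpha_l(i)=(c_i+o(1))j$, so every $c_i$ equals $x/d$. Now cut any $[n,m)$ into such windows and a remainder. The discrepancy in Assumption~\ref{bal} is at most $x+o(1)(1+t_m-t_n)$. Let $x\downarrow0$ through the rationals.

(b) Take $n_j=\lfloor(j+2)^{1+\gamma}\rfloor$ with $\gamma>0$. Occupation frequencies of a finite irreducible chain concentrate exponentially. By the Borel--Cantelli lemma, a component of stationary probability $\varrho$ is therefore selected $(1+o(1))\varrho(n_{j+1}-n_j)$ times in block $j$. Its counter in that block is $(1+o(1))\varrho n_j$. So the block sum for the critic is asymptotic to $(n_{j+1}-n_j)a(n_j)$ under \eqref{logsteps}, and to $\varrho^{1-\gamma_1}$ times this in the polynomial case. The actor is similar. Defining $\hat a_j,\hat b_j$ with the leading terms of $a,b$ gives (i) and (iii). Finally, $\hat a_j=O(n_j^\gamma a(n_j))$ and $\hat b_j\sum_{r\leq j}\hat a_r=O(n_j^\gamma b(n_j)D_a(n_j))$. Both vanish for small $\gamma$.
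\end{proof}

\subsection*{Online Tabular Algorithm}
The online algorithm follows its own policy and uses each transition for both updates. Thus $Z_n=(Y_n,\chi_n)$ and $\eta^2_n=\eta^1_n$. If $\eta^1_n\neq i_0$, then $Y_{n+1}=\eta^1_n$. Otherwise a new episode begins, and $Y_{n+1}$ is drawn independently from a fixed law $p_0$ on $S^-$. We study this algorithm in Section~\ref{sec-online}.

\section{Convergence Analysis in the Tabular Setting}
Assumptions~\ref{std} and \ref{steps} are in force from now on. Define
\[
\delta_n=k_{\pi_n}(V_n),\qquad q_n=V_n+\delta_n,\qquad L_n=1+\|V_n\|.
\]
Thus $\delta_n$ is the Bellman residual of the current policy, $q_n(i)=\sum_u\pi_n(i,u)Q_{iu}(V_n)$, and
\begin{equation}\label{qid}
q_n-V^*=k_{\pi_n}(V^*)+P_{\pi_n}(V_n-V^*).
\end{equation}
The recursions take the form
\begin{align*}
V_{n+1}(i)&=V_n(i)+\alpha_n(i)[\delta_n(i)+N_{n+1}],\\
\theta_{n+1}(i,u)&=\theta_n(i,u)-\beta_n(i,u)[k_{iu}(V_n)+M_{n+1}].
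\end{align*}
Here $N_{n+1}$ and $M_{n+1}$ are martingale differences for $\{\mathcal F_n\}$ and $\{\mathcal G_n\}$, and both are bounded by $(2G+4)L_n$.

Constants may depend on the sample path. In an estimate over an interval $[n,m]$, the term $o(1)$ tends to zero as $n\to\infty$, uniformly over the allowed $m$. Apply (F1) to the noise terms multiplied by $I\{\|V_n\|\leq R\}$, for integers $R$. Almost surely, for each fixed $R$ and on all intervals with $\|V_l\|\leq R$ for $n\leq l<m$,
\begin{align}
V_m(i)-V_n(i)&=\sum_{l=n}^{m-1}\alpha_l(i)\delta_l(i)+o(1),\label{Vsum}\\
\theta_m(i,u)-\theta_n(i,u)&=-\sum_{l=n}^{m-1}\beta_l(i,u)k_{iu}(V_l)+o(1).\label{Tsum}
\end{align}
We first prove convergence on the event that the critic is bounded, and then show that this event has probability one.

\subsection{Convergence of a Bounded Critic}\label{sec-bounded}
In this subsection, fix a sample path on which $\sup_n\|V_n\|<\infty$ and on which Assumption~\ref{bal}, \eqref{Vsum} and \eqref{Tsum} hold. Then
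\begin{equation}\label{lip}
\|V_m-V_n\|\leq C(t_m-t_n)+o(1),\qquad\|\theta_m-\theta_n\|\leq C(s_m-s_n)+o(1).
\end{equation}
A unit of critic time may contain arbitrarily much actor time, so errors in the actor cannot simply be added up. The following deterministic lemma avoids this, because its bound depends neither on the number of steps nor on their lengths.

\begin{lemma}\label{hedge}
Let $\ell_0\geq\ell_1\geq\dots\geq\ell_J$ be vectors in $\mathbb R^A$. Let $\varpi_0,\dots,\varpi_J$ be probability vectors with
\[
\varpi_{j+1}(u)\propto\varpi_j(u)\exp\big(-\sigma_j(\ell_j(u)+e_j(u))\big),\qquad\sigma_j\geq0,\quad\|e_j\|\leq\epsilon.
\]
Then $\varpi_J^T\ell_J\leq\varpi_0^T\ell_0+2|A|\epsilon$.
\end{lemma}
\begin{proof}
For $j<J$ and $0\leq x\leq\sigma_j$, consider the law proportional to $\varpi_j\exp(-x(\ell_j+e_j))$. Let $\phi_j(x)$ and $v$ be the mean and standard deviation of $\ell_j$ under this law. Then
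\[
\phi_j'(x)=-v^2-\operatorname{Cov}(\ell_j,e_j)\leq-v(v-\epsilon).
\]
So $\phi_j'(x)\geq0$ forces $v\leq\epsilon$, and then $|\ell_j(u)-\phi_j(x)|\leq\epsilon$ for some $u$. Put $\phi_J(0)=\varpi_J^T\ell_J$. Since the $\ell_j$ decrease, $\phi_{j+1}(0)\leq\phi_j(\sigma_j)$.

Suppose $\phi_0(0)<y<\phi_J(0)$, and let $j(y)<J$ be the first index with $\max_x\phi_j(x)\geq y$. Then $\phi_{j(y)}(0)<y$, and the derivative of $\phi_{j(y)}$ is nonnegative where it first equals $y$. Hence some action $u(y)$ satisfies $|y-\ell_{j(y)}(u(y))|\leq\epsilon$.

If $y<y'$ and $u(y)=u(y')=u$, then $j(y)\leq j(y')$, and so
\[
y'\leq\ell_{j(y')}(u)+\epsilon\leq\ell_{j(y)}(u)+\epsilon\leq y+2\epsilon.
\]
The interval $(\phi_0(0),\phi_J(0))$ is thus covered by $|A|$ sets of diameter at most $2\epsilon$.
\end{proof}

Let $\lambda=\max\{0,\limsup_n\max_i\delta_n(i)\}$.

\begin{lemma}\label{growth}
Fix $T>0$. For $m\geq n$ with $t_m-t_n\leq T$,
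\[
V_m\leq V_n+\lambda(t_m-t_n)+o(1),\qquad q_m\leq q_n+\lambda(t_m-t_n)+o(1).
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{Vsum} and Assumption~\ref{bal}. Since $\lambda\geq0$, the same bound holds for each $Q_{iu}(V_m)-Q_{iu}(V_n)$.

Fix $i$ and an integer $J$. For large $n$, choose $n=m_0\leq\dots\leq m_J=m$ with $t_{m_{j+1}}-t_{m_j}\leq2T/J$. Put $\sigma_j=s_{m_{j+1}}-s_{m_j}$. On the $j$th piece the weights $\beta_l(i,u)$ sum to $(1+o(1))\sigma_j+o(1)$, and $\|V_l-V_{m_j}\|\leq CT/J$ by \eqref{lip}. So \eqref{Tsum} gives
\begin{equation}\label{piece}
\theta_{m_{j+1}}(i,u)-\theta_{m_j}(i,u)=-\sigma_j\big(k_{iu}(V_{m_j})+e_j(u)\big)+o(1),
\end{equation}
where $\|e_j\|\leq CT/J$ for large $n$, and $C$ does not depend on $J$.

By the first paragraph, there is a sequence $\omega_n\to0$ for which
\[
\ell_j(u)=Q_{iu}(V_{m_j})-\lambda(t_{m_j}-t_n)-j\omega_n
\]
is nonincreasing in $j$. Apply Lemma~\ref{hedge} with $\varpi_0=\pi_n(i,\cdot)$. The difference $\ell_j(u)-k_{iu}(V_{m_j})$ does not depend on $u$, and $J$ is fixed. Hence \eqref{piece} shows that $\varpi_J=\pi_m(i,\cdot)+o(1)$. We conclude that
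\[
q_m(i)-\lambda(t_m-t_n)\leq q_n(i)+2|A|CT/J+o(1).
\]
Since $J$ is arbitrary, the second bound follows.
\end{proof}

\begin{lemma}\label{sign}
We have $\lambda=0$.
\end{lemma}
\begin{proof}
Suppose $\lambda>0$. Choose $i$ and a sequence of times $m\to\infty$ along which $\delta_m(i)\to\lambda$. Fix $T$, and let $n$ be the least index with $t_m-t_n\leq T$. Then $n\to\infty$ and $t_m-t_n\to T$. Put $z_l=\lambda-\delta_l(i)$. For $n\leq l\leq m$, Lemma~\ref{growth}, \eqref{Vsum} and Assumption~\ref{bal} give
\[
z_l-z_m=(q_m-q_l)(i)-(V_m-V_l)(i)\leq\sum_{r=l}^{m-1}\alpha_r(i)z_r+o(1).
\]
Both $z_m$ and $\alpha_l(i)z_l$ are $o(1)$. Backward induction on $l$ gives $z_l\leq o(1)\prod_{l<r<m}(1+\alpha_r(i))$, and the product is at most $e^{T+1}$. Thus $\delta_l(i)\geq\lambda-o(1)$ throughout $[n,m]$. By \eqref{Vsum}, $V_m(i)-V_n(i)\geq\lambda T-o(1)$. For large $T$ this contradicts boundedness.
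\end{proof}

Let $W_n=V^{\pi_n}$, $x_n=\one^TV_n$ and $y_n=\one^TW_n$. By Lemmas~\ref{sub} and \ref{sign}, the matrices $(I-P_{\pi_n})^{-1}$ are bounded. By \eqref{pd}, $W_n$ is bounded and $W_n\leq V_n+o(1)$. Hence
\begin{equation}\label{gap}
\|V_n-W_n\|\leq x_n-y_n+o(1),\qquad x_n-y_n\leq C\|\delta_n\|.
\end{equation}
Since $k_{\pi_n}(W_n)=0$, we also get from \eqref{pd} and \eqref{lip} that
\begin{equation}\label{Wdiff}
W_m-W_n=(I-P_{\pi_m})^{-1}k_{\pi_m}(W_n),\qquad\|W_m-W_n\|\leq C(s_m-s_n)+o(1).
\end{equation}
The next lemma gives two descent properties. When the critic is inaccurate, $x_n$ decreases in critic time. When it is accurate, $y_n$ decreases in actor time unless $W_n$ is near $\mathcal E$.

\begin{lemma}\label{descent}
\begin{itemize}
\item[(a)] For each $\epsilon>0$ there are $\tau,c>0$ with the following property. For all large $n$ with $x_n-y_n\geq\epsilon$, the first $m$ with $t_m\geq t_n+\tau$ satisfies $x_m\leq x_n-c$.
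\item[(b)] There are $c_1,C_1>0$ with the following property. If $\sigma:=s_m-s_n\leq1$ and $\|V_l-W_l\|\leq\epsilon\leq1$ for $n\leq l<m$, then
\[
y_m\leq y_n-\sigma\big[c_1\psi(W_n)-C_1(\sigma+\epsilon)\big]+o(1).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) By \eqref{gap} and Lemma~\ref{sign}, some $i$ has $\delta_n(i)\leq-2\epsilon'$, where $\epsilon'>0$ does not depend on $n$. Lemma~\ref{growth} and \eqref{lip} give $\delta_l(i)\leq\delta_n(i)+C\tau+o(1)$ on $[n,m]$. This is at most $-\epsilon'$ if $\tau$ is small. So $V_m(i)\leq V_n(i)-\epsilon'\tau+o(1)$. The other components rise by at most $o(1)$, by Lemma~\ref{growth}.

(b) By \eqref{Wdiff}, $\|V_l-W_n\|\leq\epsilon+C\sigma+o(1)$ on $[n,m)$. So by \eqref{Tsum} and Assumption~\ref{bal}, $\zeta:=\theta_m-\theta_n$ satisfies
\[
\zeta(i,u)=-\sigma k_{iu}(W_n)+O(\sigma(\sigma+\epsilon))+o(1).
\]
Using $k_{\pi_n}(W_n)=0$, we can write
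\[
k_{\pi_m}(W_n)(i)=\frac{\sum_u\pi_n(i,u)(e^{\zeta(i,u)}-1)k_{iu}(W_n)}{\sum_u\pi_n(i,u)e^{\zeta(i,u)}}.
\]
The numerator equals $-\sigma\sum_u\pi_n(i,u)k_{iu}(W_n)^2+O(\sigma(\sigma+\epsilon))+o(1)$. The denominator lies in $[1/C,C]$, and the column sums of $(I-P_{\pi_m})^{-1}$ lie in $[1,C]$. Summing the components of the identity in \eqref{Wdiff} proves (b).
\end{proof}

\begin{lemma}\label{xconv}
The sequence $x_n$ converges.
\end{lemma}
\begin{proof}
Suppose not. Choose $z$ strictly between $\liminf x_n$ and $\limsup x_n$, and outside the finite set $\{\one^TV:V\in\mathcal E\}$. By compactness there is $\psi_0>0$ such that $\psi(W_l)\geq\psi_0$ whenever $y_l$ lies in a certain neighborhood of $z$. Take $\epsilon\in(0,1/4]$ so small that this neighborhood contains $[z,z+\epsilon]$, that $6C_1\epsilon<c_1\psi_0$, and that $z+3\epsilon<\limsup x_n$.

Since $y_n\leq x_n+o(1)$, there are arbitrarily large $n'$ with $x_{n'}<z$ and $y_{n'}<z$. Let $m$ be the first later time at which $y_m>z+\epsilon$ or $x_m>z+3\epsilon$. We rule out both cases, using that the increments of $x_n$ and $y_n$ vanish.

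Suppose $y_m>z+\epsilon$. Let $n>n'$ be the least index with $y_l\geq z$ on $[n,m]$. Then $y_n=z+o(1)$. On $[n,m)$ we have $\psi(W_l)\geq\psi_0$ and $x_l-y_l\leq3\epsilon$, so $\|V_l-W_l\|\leq4\epsilon$ by \eqref{gap}. Cut $[n,m]$ into pieces of actor time between $\epsilon$ and $2\epsilon$, and one shorter remainder. By Lemma~\ref{descent}(b), $y$ decreases over each full piece and rises by at most $o(1)$ over the remainder. So $y_m\leq z+o(1)$, a contradiction.

Suppose $x_m>z+3\epsilon$. Let $n>n'$ be the least index with $x_l\geq z+2\epsilon$ on $[n,m]$. Then $x_n=z+2\epsilon+o(1)$, and $x_l-y_l\geq\epsilon$ on $[n,m)$. Cut $[n,m]$ into the pieces of Lemma~\ref{descent}(a) and a remainder. The sequence $x$ decreases over each full piece. By Lemma~\ref{growth} it rises by at most $o(1)$ over the remainder. So $x_m\leq z+2\epsilon+o(1)$, again a contradiction.
\end{proof}

\begin{lemma}\label{limit}
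We have $V_n\to V^*$, $W_n\to V^*$ and $\theta_n(i,u)/s_n\to-k_{iu}(V^*)$.
\end{lemma}
\begin{proof}
Lemmas~\ref{xconv} and \ref{descent}(a) give $\limsup(x_n-y_n)\leq0$. By \eqref{gap}, $V_n-W_n\to0$. So $y_n$ converges, and $\delta_n=(I-P_{\pi_n})(W_n-V_n)\to0$.

Apply Lemma~\ref{descent}(b) on intervals whose actor time tends to a fixed $\sigma\in(0,1)$. This gives $c_1\limsup\psi(W_n)\leq C_1(\sigma+\epsilon)$ for all small $\sigma,\epsilon>0$. Thus all limit points of $V_n$ lie in the finite set $\mathcal E$. As $V_{n+1}-V_n\to0$, the sequence $V_n$ converges to some $\hat V$.

Now \eqref{Tsum} and Assumption~\ref{bal} give $\theta_n(i,u)/s_n\to-k_{iu}(\hat V)$. So $\pi_n(i,\cdot)$ concentrates on the actions that minimize $k_{iu}(\hat V)$, and $\delta_n(i)\to\min_uk_{iu}(\hat V)$. This limit is zero for every $i$. Hence $\hat V=V^*$.
\end{proof}

\subsection{Stability of the Critic}
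Without projection the policies may come arbitrarily close to improper ones, and the critic has no uniform contraction. We begin with a lower bound that needs no balance condition.

\begin{lemma}\label{lower}
Almost surely $V_n$ is bounded below, and $\liminf V_n\geq V^*$ if every state is updated infinitely often. If every policy is proper, $V_n$ is almost surely bounded.
\end{lemma}
\begin{proof}
Let $h$ be any vector with $k_{iu}(h)\geq\epsilon>0$ for all $i,u$. Let $S_\infty$ be the set of states updated infinitely often. Define $U_0=0$ and
\[
U_{n+1}(i)=(1-\alpha_n(i))U_n(i)+\alpha_n(i)\big[g(Y_n,\chi_n,\eta^1_n)+h(\eta^1_n)-h(Y_n)\big].
\]
The bracket is bounded and has conditional mean at least $\epsilon$. By (F1) and (F3), $\liminf U_n(i)\geq\epsilon$ for $i\in S_\infty$. The vector $E_n=V_n-h-U_n$ obeys
\[
E_{n+1}(i)=(1-\alpha_n(i))E_n(i)+\alpha_n(i)(V_n-h)(\eta^1_n).
\]
For $j\in S\setminus S_\infty$, the number $(V_n-h)(j)$ is eventually constant. Let $c_0$ be the least of these constants, so that $c_0=0$ if $S_\infty=S^-$. Put $e_n=\min\{c_0,\min_{i\in S_\infty}E_n(i)\}$. For large $n$ we have $\alpha_n\leq1$ and
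\[
(V_n-h)(\eta^1_n)\geq\min\{c_0,e_n+\epsilon/2\}\geq e_n.
\]
So $e_n$ is eventually nondecreasing, with a limit $e\leq c_0$. By (F3), $e\geq\min\{c_0,e+\epsilon/2\}$, which forces $e=c_0$. Thus $\liminf V_n\geq h+c_0$. Taking $h=h_\epsilon$ along a sequence $\epsilon\downarrow0$ proves the first assertion.

If every policy is proper, some vector $\bar\xi$ satisfies \eqref{xi} for all actions. Then $\bar h=(G+1)\bar\xi$ has $k_{iu}(\bar h)\leq-1$. The argument above, applied to $-g$, $-V_n$ and $-\bar h$, bounds $V_n$ from above.
\end{proof}

Let $\mathcal R$ be the event that $\liminf_n(\|V_n-V^*\|+\|q_n-V^*\|)=0$. We show that $\mathcal R$ has probability one and that it implies boundedness. Once $\alpha_n\leq1$, the update \eqref{critic} is a convex combination. So for all large $n$,
\begin{equation}\label{linear}
L_{n+1}\leq L_n+G\alpha_n(Y_n).
\end{equation}

\begin{lemma}\label{recur}
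Under Assumption~\ref{blk}, $P(\mathcal R)=1$.
\end{lemma}
\begin{proof}
A superscript $j$ denotes the value at time $n_j$. By \eqref{linear}, $L^j\leq C\sum_{r\leq j}\hat a_r$, so $\hat b_jL^j\to0$. For $l$ in block $j$ we have $L_l\leq L^j+o(1)$. Therefore
\[
\|V_l-V^j\|\leq C\hat a_jL^j=o(L^j),\qquad\|\theta_l-\theta^j\|\leq C\hat b_jL^j=o(1).
\]
It follows that $\pi_l=\pi^j+o(1)$, $k_{iu}(V_l)=k_{iu}(V^j)+o(L^j)$ and $\delta_l=\delta^j+o(L^j)$.

Fix a deterministic policy with $\mu(i)\in A^*(i)$, and let $w^T=\one^T(I-P_\mu)^{-1}$. Then $w\geq1$, and $w^Tk_\mu(V)=\one^T(V^*-V)$ by \eqref{pd}. Define
\[
H_n=w^TV_n,\qquad K_n=-\sum_iw(i)\log\pi_n(i,\mu(i))\geq0,\qquad\Sigma_J=\sum_{j<J}\hat b_jL^j.
\]
Note that $\Sigma_J\to\infty$. The logarithm of a soft-max has bounded Hessian, so
\begin{align*}
H_{l+1}-H_l={}&\sum_iw(i)\alpha_l(i)[\delta_l(i)+N_{l+1}],\\
K_{l+1}-K_l={}&\sum_{i,u}w(i)\big(I\{u=\mu(i)\}-\pi_l(i,u)\big)\beta_l(i,u)[k_{iu}(V_l)+M_{l+1}]\\
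&+O\big(\beta_l(Z_l)^2L_l^2\big).
\end{align*}
Multiply the first line by $\rho_j$ in block $j$, and sum both lines over the blocks $j<J$. In block $j$, the Taylor remainders and the squared bounds on the martingale increments add up to $O((\hat b_jL^j)^2)=o(\hat b_jL^j)$. By (F1), the remainders and the martingale terms contribute $o(\Sigma_J)$. Assumption~\ref{blk}(i) and $K^J\geq0$ now give
\begin{gather}
R_J:=\sum_{j<J}\rho_j(H^{j+1}-H^j)=\sum_{j<J}\hat b_jw^T\delta^j+o(\Sigma_J),\label{R1}\\
\sum_{j<J}\hat b_j\big[\one^T(V^j-V^*)+w^T\delta^j\big]\leq o(\Sigma_J).\label{R2}
\end{gather}

Lemma~\ref{lower} and \eqref{qid} show that $V^j-V^*\geq-o(1)$ and $q^j-V^*\geq-o(1)$. With $\vartheta=1/(2\|w\|)\leq1/2$, we obtain
\begin{align*}
\one^T(V^j-V^*)+\vartheta w^T\delta^j&=(\one-\vartheta w)^T(V^j-V^*)+\vartheta w^T(q^j-V^*)\\
&\geq\vartheta\big(\|V^j-V^*\|+\|q^j-V^*\|\big)-o(1).
\end{align*}
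Suppose $\mathcal R$ fails. Then the right side is at least $cL^j$, for some $c>0$ and all large $j$. By \eqref{R1} and \eqref{R2}, $c\Sigma_J+(1-\vartheta)R_J\leq o(\Sigma_J)$. Hence
\begin{equation}\label{R3}
R_J\leq-c\Sigma_J\quad\text{for all large }J.
\end{equation}

By Lemma~\ref{lower}, $\underline H=\inf_jH^j$ is finite. If $\rho_j$ is nonincreasing, summation by parts gives $R_J\geq-\rho_0(H^0-\underline H)$, which contradicts \eqref{R3}.

If $\rho_j$ is nondecreasing, put $\Phi_J=H^J+\frac c2\sum_{j<J}\hat a_jL^j$. Since $\Phi_J\to\infty$, infinitely many $J$ satisfy $\Phi_J=\max_{j\leq J}\Phi_j$. For these $J$, with $\rho_{-1}=0$,
\[
R_J+\frac c2\Sigma_J=\sum_{j<J}\rho_j(\Phi_{j+1}-\Phi_j)=\sum_{j<J}(\rho_j-\rho_{j-1})(\Phi_J-\Phi_j)\geq0.
\]
This also contradicts \eqref{R3}.
\end{proof}

\begin{lemma}\label{trap}
Under Assumption~\ref{bal}, $V_n$ is almost surely bounded on $\mathcal R$.
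\end{lemma}
\begin{proof}
Let $\kappa=\epsilon_0/8$ and $\mathcal B=\{V:|V-V^*|\leq\kappa\xi\}$. On $\mathcal B$, suboptimal actions have $k_{iu}(V)\geq3\Delta/4$, and optimal actions have $k_{iu}(V)\leq\Delta/4$.

Suppose $V_n$ is unbounded. Let $n\to\infty$ along times at which $V_n$ and $q_n$ tend to $V^*$. Let $m$ be the first time after $n$ with $V_m\notin\mathcal B$. Then \eqref{Vsum} and \eqref{Tsum} apply inside $[n,m]$.

By \eqref{qid}, every suboptimal action $u$ has $\pi_n(i,u)=o(1)$. So a most probable action $v$ of $\pi_n(i,\cdot)$ is optimal. For $l\in[n,m]$, the change of $\theta(i,u)-\theta(i,v)$ from time $n$ to time $l$ is at most
\[
-\tfrac\Delta2(s_l-s_n)+\Delta\varepsilon_n(1+s_l-s_n)+o(1)\leq o(1).
\]
Hence $\pi_l(i,u)\leq e^{o(1)}\pi_n(i,u)/\pi_n(i,v)=o(1)$. By \eqref{qid} and \eqref{xi},
\begin{equation}\label{inward}
|q_l(i)-V^*(i)|\leq\kappa(\xi(i)-1)+o(1),\qquad n\leq l<m.
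\end{equation}

Suppose $V_m(i)>V^*(i)+\kappa\xi(i)$, and put $z=V^*(i)+\kappa(\xi(i)-\frac12)$. Let $n'>n$ be the least index with $V_l(i)\geq z$ on $[n',m]$. Then $V_{n'}(i)=z+o(1)$, and \eqref{inward} gives $\delta_l(i)<0$ on $[n',m)$. By \eqref{Vsum}, $V_m(i)\leq z+o(1)$, a contradiction. An exit through a lower face of $\mathcal B$ is excluded in the same way.
\end{proof}

\subsection{Main Result}
\begin{theorem}\label{main}
Let Assumptions~\ref{std}--\ref{bal} hold. Suppose also that every policy is proper, or that Assumption~\ref{blk} holds. Then, for any $V_0$ and $\theta_0$, the iterates \eqref{critic}--\eqref{actor} almost surely satisfy
\[
V_n\to V^*,\qquad V^{\pi_n}\to V^*,\qquad\frac{\log\pi_n(i,u)}{s_n}\to-k_{iu}(V^*)\quad\text{for all }i,u.
\]
If at least one action is suboptimal, then almost surely
\[
\|V^{\pi_n}-V^*\|=\exp\big(-(\Delta+o(1))s_n\big).
\]
\end{theorem}
\begin{proof}
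The critic is almost surely bounded. This follows from Lemma~\ref{lower} if every policy is proper, and from Lemmas~\ref{recur} and \ref{trap} under Assumption~\ref{blk}. Lemma~\ref{limit} then gives the three limits, because $\min_uk_{iu}(V^*)=0$.

We saw in Section~\ref{sec-bounded} that the matrices $(I-P_{\pi_n})^{-1}\geq I$ are bounded. Since $k_{\pi_n}(V^*)\geq0$, \eqref{pd} yields
\[
\|k_{\pi_n}(V^*)\|\leq\|V^{\pi_n}-V^*\|\leq C\|k_{\pi_n}(V^*)\|.
\]
The last assertion now follows from the third limit.
\end{proof}

\begin{remark}
By Lemma~\ref{examples}(a), the theorem covers every problem, step-size and sampling scheme satisfying the assumptions of \cite[Theorem~1]{GB}. Their timescale condition 3(v) is not used. Under Assumption~\ref{bal}, $s_n\sim D_b(\nu_2(i,u,n))$. For example, uniform sampling with the polynomial step-sizes of Lemma~\ref{examples}(b) and $\gamma_2<1$ gives a policy error of $\exp(-\Theta(n^{1-\gamma_2}))$.
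\end{remark}

\section{Convergence Analysis of the Online Algorithm}\label{sec-online}
If the online algorithm converges, suboptimal actions are played with vanishing frequency. The same is true of visits to states that only such actions reach. So the positive frequencies required in \cite[Assumption~3(vi)]{GB} are not available. We show that a rarely visited component is compensated by its larger step-size, exactly to first order.

\begin{assumption}\label{reach}
Under the uniform policy, each state in $S^-$ has positive probability of being visited in an episode started from $p_0$.
\end{assumption}

States that fail this condition are never visited and can be deleted. In particular, $p_0$ may be a point mass.

\begin{assumption}\label{onsteps}
The step-sizes satisfy \eqref{logsteps} with $\gamma_2>0$. If there is an improper policy, then also $\gamma_1+\gamma_2>1$.
\end{assumption}

This allows AC ($\gamma_1<\gamma_2$), CA ($\gamma_1>\gamma_2$), and a single timescale with any ratio $b_0/a_0$. Both assumptions are in force in this section, and all estimates hold almost surely.

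For a pair $z=(i,u)$, write $\nu_z(n)=\nu_2(i,u,n)$. Including restarts, the transition law on $S^-$ is
\[
\tilde p(i,u,j)=p(i,u,j)+p(i,u,i_0)p_0(j).
\]
Let $\tilde P_n$ be its transition matrix under $\pi_n$. It is irreducible by Assumptions~\ref{std} and \ref{reach}. Let $\varrho_n(z)$ be the stationary probability of the pair $z$ under $\pi_n$.

\begin{lemma}\label{explore}
For every pair $z$, we have $\pi_n(z)\geq n^{-o(1)}$ and $\nu_z(n)\geq n^{1-o(1)}$. Moreover, for $m\geq n$,
\begin{equation}\label{slow}
\|\theta_{n+1}-\theta_n\|\leq n^{-1+o(1)},\qquad\|\theta_m-\theta_n\|\leq o(1)\max_z\log\frac{\nu_z(m)}{\nu_z(n)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar L_n=\max_{l\leq n}L_l$. If every policy is proper, $\bar L_n$ is bounded by Lemma~\ref{lower}. In general $\bar L_n=O(D_a(n))$ by \eqref{linear}. In both cases Assumption~\ref{onsteps} gives
\begin{equation}\label{LD}
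\bar L_nD_b(n)=o(\log n).
\end{equation}
Thus $\|\theta_n\|\leq\|\theta_0\|+C\bar L_nD_b(n)=o(\log n)$. It follows that $\underline\pi_n:=\min_{l\leq n}\min_z\pi_l(z)\geq n^{-o(1)}$. By (F2),
\[
\nu_2(i,u,n)\geq\tfrac12\underline\pi_n\nu_1(i,n)-C,\qquad\nu_1(j,n)\geq\tfrac12\tilde p(i,u,j)\nu_2(i,u,n)-C.
\]
Some state has $\nu_1(i,n)\geq n/d$. Applying these inequalities along paths of length at most $d$ gives $\nu_z(n)\geq n^{1-o(1)}$ for every $z$.

In particular, $\log\nu_z(n)\sim\log n$. Since $D_b(n)\geq c\log^{1-\gamma_2}n$, \eqref{LD} gives $L_n=o(\log^{\gamma_2}n)$. So step $n$ changes $\theta(Z_n)$ by $o(1)/\nu_{Z_n}(n)$. This proves both parts of \eqref{slow}.
\end{proof}

The Markov chain tree theorem \cite{AT} says that the stationary probability of a state is proportional to a sum over spanning trees directed toward it. Each term is the product of the $d-1$ transition probabilities along the tree. Changing $\theta$ by at most $x$ changes each action probability, and each nonzero transition probability, by a factor in $[e^{-2x},e^{2x}]$. Hence
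\begin{equation}\label{tree}
|\log\varrho_m(z)-\log\varrho_n(z)|\leq4d\|\theta_m-\theta_n\|.
\end{equation}
In particular, $\varrho_n(z)\geq n^{-o(1)}$. Put $\bar\nu_z(n)=\sum_{l<n}\varrho_l(z)$.

\begin{lemma}\label{counts}
For every pair $z$, we have $\nu_z(n)=\bar\nu_z(n)+o(n^{2/3})$ and $\nu_z(n)\sim n\varrho_n(z)$.
\end{lemma}
\begin{proof}
For the first claim we use the Poisson equation method \cite{BMP}. Fix $z=(i,u)$. Let $f_n(j)$ be the mean time to hit $i$ from $j$ under $\tilde P_n$, with $f_n(i)=0$. From any state, $i$ is hit within $d$ steps with probability at least $n^{-o(1)}$. So $\|f_n\|\leq n^{o(1)}$.

Away from $i$ we have $f_n=(I-P_n')^{-1}\one$, where $P_n'$ is $\tilde P_n$ with row and column $i$ deleted. The resolvent identity gives
\[
\|f_{n+1}-f_n\|\leq C\|f_n\|\,\|f_{n+1}\|\,\|\theta_{n+1}-\theta_n\|.
\]
By \eqref{slow} and \eqref{tree}, the vector $v_n=\varrho_n(z)f_n$ satisfies $\|v_n\|\leq n^{o(1)}$ and $\|v_{n+1}-v_n\|\leq n^{-1+o(1)}$.

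The mean return time to $i$ is the reciprocal of its stationary probability. Therefore $(v_n-\tilde P_nv_n)(j)=\varrho_n(z)-I\{j=i\}\pi_n(z)$. It follows that
\[
X_{l+1}=I\{Z_l=z\}-\varrho_l(z)+v_l(Y_l)-v_l(Y_{l+1})
\]
is a martingale difference for $\{\mathcal F_l\}$, bounded by $1+\|v_l\|$. Applying (F1) to $X_{l+1}/(l+1)^{2/3}$ and using Kronecker's lemma gives $\sum_{l<n}X_{l+1}=o(n^{2/3})$. Summation by parts bounds $|\sum_{l<n}(v_l(Y_l)-v_l(Y_{l+1}))|$ by $n^{o(1)}$. This proves the first claim, and shows that $\nu_z(n)\sim\bar\nu_z(n)$.

It remains to show that $T_z(n):=\bar\nu_z(n)/\varrho_n(z)$ is asymptotic to $n$. Let $m_0=1$, and let $m_{j+1}$ be the first time at which some $\bar\nu_z$ is at least $2\bar\nu_z(m_j)$. On $[m_j,m_{j+1}]$ each $\nu_z$ grows by a factor of at most $2+o(1)$. By \eqref{slow} and \eqref{tree}, $\varrho_n(z)\sim\varrho_{m_j}(z)$ uniformly on this interval. Consequently, on the same interval,
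\begin{equation}\label{Tz}
\bar\nu_z(n)-\bar\nu_z(m_j)=(1+o(1))(n-m_j)\varrho_{m_j}(z),\qquad T_z(n)\sim T_z(m_j)+n-m_j.
\end{equation}
Let $\tau_j=\min_zT_z(m_j)$, which tends to infinity. The first relation in \eqref{Tz} gives $m_{j+1}-m_j\sim\tau_j$, and the second then gives $\tau_{j+1}\sim2\tau_j$. So $m_{j+1}-m_j\sim\tau_{j+1}-\tau_j$, and hence $m_j\sim\tau_j$. The ratio $r_j=T_z(m_j)/\tau_j$ satisfies $r_{j+1}=(1+o(1))(r_j+1)/2$, so $r_j\to1$. Thus $T_z(m_j)\sim m_j$, and \eqref{Tz} gives $T_z(n)\sim n$.
\end{proof}

\begin{theorem}\label{online}
Under Assumptions~\ref{std}, \ref{reach} and \ref{onsteps}, the online algorithm satisfies Assumption~\ref{blk}. All conclusions of Theorem~\ref{main} hold for it, with $s_n\sim D_b(n)$. In particular, $V_n\to V^*$ and $V^{\pi_n}\to V^*$ almost surely at every state.
\end{theorem}
\begin{proof}
Take $n_j=(j+2)^4$, so that $n_{j+1}-n_j\sim4n_j^{3/4}$. By \eqref{slow} and \eqref{tree}, $\varrho_l(z)\sim\varrho_{n_j}(z)$ throughout block $j$. Since $\varrho_{n_j}(z)\geq n_j^{-o(1)}$ and $2/3<3/4$, Lemma~\ref{counts} shows that $z$ is visited $(1+o(1))(n_{j+1}-n_j)\varrho_{n_j}(z)$ times in the block.

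By the same lemma, the counter of $z$ in the block is $(1+o(1))n_j\varrho_{n_j}(z)$. Its logarithm is asymptotic to $\log n_j$. So each visit uses the step-size $(1+o(1))b(n_j)/\varrho_{n_j}(z)$, and the factor $\varrho_{n_j}(z)$ cancels in the block sum. Summing the counts over actions gives the same cancellation for the critic. Thus Assumption~\ref{blk}(i) holds with
\[
\hat a_j=\frac{a_0(n_{j+1}-n_j)}{n_j\log^{\gamma_1}n_j},\qquad\hat b_j=\frac{b_0(n_{j+1}-n_j)}{n_j\log^{\gamma_2}n_j}.
\]
Each is of order $1/j$ times a power of $\log j$, which gives (ii). Their ratio is monotone, which gives (iii). Summing over blocks gives $s_n\sim D_b(n)$. Now apply Theorem~\ref{main}.
\end{proof}

\section{Conclusions}
Once the projection is removed, the tabular recursions of \cite{GB} converge to the exact optimum, at a rate set by the action gap and the actor's step-sizes. Under the Basic Assumption the relative speed of actor and critic is unrestricted. Under the Standard Assumption the critic is stable without projection when Assumption~\ref{blk} holds. For the step-sizes of Assumption~\ref{onsteps}, the online algorithm supplies all the exploration it needs.

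We do not know whether Assumption~\ref{bal} alone gives stability when improper policies exist. The rate in Theorem~\ref{online} is slower than any power of $n$, and the online case $b(n)\sim b_0/n$ remains open. Finite-sample bounds and the function approximation algorithm of \cite{GB} are also left for future work.

\begin{thebibliography}{99}\small
\bibitem{AKLM} A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan, ``On the theory of policy gradient methods: Optimality, approximation, and distribution shift,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\bibitem{AT} V. Anantharam and P. Tsoucas, ``A proof of the Markov chain tree theorem,'' \emph{Statist. Probab. Lett.}, vol.~8, 1989.
\bibitem{BL} L. Baudin and R. Laraki, ``Fictitious play and best-response dynamics in identical interest and zero-sum stochastic games,'' \emph{ICML}, 2022.
\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
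\bibitem{BT91} D. P. Bertsekas and J. N. Tsitsiklis, ``An analysis of stochastic shortest path problems,'' \emph{Math. Oper. Res.}, vol.~16, 1991.
\bibitem{NDP} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem{BBG} S. Bhatnagar, V. S. Borkar and S. Guin, ``Actor-critic or critic-actor? A tale of two time scales,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.
\bibitem{B98} V. S. Borkar, ``Asynchronous stochastic approximations,'' \emph{SIAM J. Control Optim.}, vol.~36, 1998; erratum, vol.~38, 2000.
\bibitem{Ch} Y. Chen, ``Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration,'' arXiv:2606.15978.
\bibitem{GB} S. Guin and S. Bhatnagar, ``Convergent reinforcement learning algorithms for stochastic shortest path problem,'' arXiv:2508.13963.
\bibitem{HC} I. Hamza and Z. Chen, ``Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions,'' arXiv:2605.13639.
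\bibitem{HJT} Y. Hu, Z. Ji and M. Telgarsky, ``Actor-critic is implicitly biased towards high entropy optimal policies,'' \emph{ICLR}, 2022.
\bibitem{KJVM} S. Khodadadian, P. R. Jhunjhunwala, S. M. Varma and S. T. Maguluri, ``On the linear convergence of natural policy gradient algorithm,'' \emph{IEEE CDC}, 2021.
\bibitem{KB} V. R. Konda and V. S. Borkar, ``Actor-critic-type learning algorithms for Markov decision processes,'' \emph{SIAM J. Control Optim.}, vol.~38, 1999.
\bibitem{Ku} N. Kumar, T. Dahan, L. Cohen, A. Barua, G. Ramponi, K. Y. Levy and S. Mannor, ``Optimal sample complexity for single time-scale actor-critic with momentum,'' arXiv:2602.01505.
\bibitem{LR} J. Lee and E. K. Ryu, ``Why policy gradient algorithms work for undiscounted total-reward MDPs,'' arXiv:2510.18340.
\bibitem{LCLW} W. Li, H. Chen, J. Liu and K. Wei, ``Policy mirror descent with temporal difference learning: Sample complexity under online Markov data,'' arXiv:2512.24056.
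\bibitem{phi} W. Li, J. Liu and K. Wei, ``$\phi$-update: A class of policy update methods with policy convergence guarantee,'' \emph{ICLR}, 2025.
\bibitem{LL} Y. Li and G. Lan, ``Policy mirror descent inherently explores action space,'' \emph{SIAM J. Optim.}, vol.~35, 2025.
\bibitem{LLW} J. Liu, W. Li and K. Wei, ``On the convergence of policy mirror descent with temporal difference evaluation,'' arXiv:2509.18822.
\bibitem{NC} P. Nanda and Z. Chen, ``Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework,'' arXiv:2605.10671.
\bibitem{SBM} R. Singh, V. S. Borkar and E. Moulines, ``Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise,'' arXiv:2609.34791.
\bibitem{T94} J. N. Tsitsiklis, ``Asynchronous stochastic approximation and Q-learning,'' \emph{Mach. Learn.}, vol.~16, 1994.
\bibitem{T02} J. N. Tsitsiklis, ``On the convergence of optimistic policy iteration,'' \emph{J. Mach. Learn. Res.}, vol.~3, 2002.
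\bibitem{Wi} D. Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.
\bibitem{WB} R. J. Williams and L. C. Baird, ``Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems,'' Tech. Rep. NU-CCS-93-11, Northeastern University, 1993.
\bibitem{YB} H. Yu and D. P. Bertsekas, ``On boundedness of Q-learning iterates for stochastic shortest path problems,'' \emph{Math. Oper. Res.}, vol.~38, 2013.
\end{thebibliography}
\end{document}
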